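# On second order expansions of convex optimal value functions at almost all boundary points that admit multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal value function of a parametric program with jointly convex, continuously differentiable data, non-empty bounded solution sets for all feasible parameters, and a Slater point in the product space. At boundary points of its domain, Stein and Sudermann-Merx expressed the directional derivative by Karush-Kuhn-Tucker multipliers, either for interior directions or under local polyhedrality. We show that, at almost every boundary point where multipliers exist, their formula holds in all radial directions, with a single multiplier. At these points the optimal value function even has an expansion of second order in the tangential and first order in the normal variable. It is valid on every copy of the domain shrunk towards the point, and thereby covers all tangent directions. At almost every boundary point without multipliers, the formula fails in all non-zero radial directions along the boundary.

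The proof rests on a two-parameter covering estimate for arbitrary convex functions. Examples show that the shrinking factor may not tend to one and that, for three or more parameters, the exceptional null set cannot be improved in terms of Hausdorff measures.

**Keywords:** Complete convexity, directional differentiability, Alexandrov's theorem, Macbeath region, density theorem.

**AMS subject classifications:** 90C31, 90C25, 26B25, 52A20.

## 1 Introduction

Let $f,g_1,\dots,g_p$ be continuously differentiable convex functions on $\mathbb R^r\times\mathbb R^n$, where $r\ge2$. Our subject is the optimal value $f^*(t)$ of

$$P(t):\qquad \min_x\ f(t,x)\quad\text{s.t.}\quad g_i(t,x)\le0,\ \ i=1,\dots,p.$$

Joint convexity in $(t,x)$ is known as *complete convexity* ([9]). We write $M(t)$ for the feasible set and $M^*(t)$ for the solution set, and put $f^*(t)=+\infty$ if $M(t)=\emptyset$. Two assumptions are in force throughout.

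**Assumption 1.1** *The set $M^*(t)$ is non-empty and bounded whenever $M(t)\neq\emptyset$.*

**Assumption 1.2** *Some pair $(t,x)$ satisfies all constraints strictly.*

By Assumption 1.1 and [14, Th. 9.2], $f^*$ is proper, convex and lower semi-continuous. By Assumption 1.2, the set $K=\operatorname{cl}\operatorname{dom}f^*$ has interior points. We are interested in the parameters from

$$\Gamma=\operatorname{dom}f^*\cap\operatorname{bd}K .$$

On $\operatorname{bd}K$, the words 'almost every' refer to the Hausdorff measure $\mathcal H^{r-1}$. For $t\in\Gamma$ let

$$\mathcal C(t)=\{s\mid t+\tau s\in\operatorname{dom}f^*\text{ for some }\tau>0\}$$

be the radial cone and $\mathcal T(t)=\operatorname{cl}\mathcal C(t)$ the tangent cone. With $L(t,x,\lambda)=f(t,x)+\langle\lambda,g(t,x)\rangle$ and $x\in M^*(t)$, the multiplier set

$$KKT(t)=\{\lambda\ge0\mid\nabla_xL(t,x,\lambda)=0,\ \langle\lambda,g(t,x)\rangle=0\}$$

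is independent of the choice of $x$.

For bounded-valued $M$, the main results of Stein and Sudermann-Merx ([15, Ths. 3.21, 3.22]) give the one-sided directional derivative at $t\in\Gamma$ as

$$(f^*)'(t,s)=\sup_{\lambda\in KKT(t)}\langle\nabla_tL(t,x,\lambda),s\rangle. \tag{1}$$

They cover $s\in\operatorname{int}\mathcal C(t)$, and all non-zero $s\in\mathcal T(t)$ if $\operatorname{gph}M$ is locally polyhedral at $(t,x)$. For other radial directions, [15, Prop. 3.9] requires an abstract *fiber condition*, and [15, Sec. 4] asks for computable criteria.

**Example 1.3** *Let $r=2$, $n=p=1$, $g_1(t,x)=x^2-t_1$ and $f(t,x)=bx+|t_1|^{3/2}+t_2^2$ with $b\ge0$. Then*

$$f^*(t)=-b\sqrt{t_1}+t_1^{3/2}+t_2^2\quad\text{on}\quad K=\{t\mid t_1\ge0\}.$$

*At every $t\in\Gamma$ the direction $s=(0,1)$ is radial, and neither of the two theorems applies. For $b=0$ we have $KKT(t)=[0,\infty)$, and (1) is true. For $b>0$ we have $KKT(t)=\emptyset$, and (1) is false.*

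We prove that this alternative is the general rule outside a null subset of $\Gamma$. We also treat tangent directions which are not radial, as they occur wherever the boundary is curved. For this we use the approach regions

$$K_\theta(t)=t+\theta(K-t),\qquad 0<\theta<1 .$$

Each of them has the full tangent cone $\mathcal T(t)$ at $t$. Theorem 3.4 states that, at almost every $t\in\Gamma$ with $KKT(t)\ne\emptyset$, the function $f^*$ is Fréchet differentiable relative to $K_\theta(t)$ and has a tangential Hessian. No curvature of $K$, no second derivatives of the data and no bounded-valuedness of $M$ are needed.

Section 2 develops a density theorem for the boundary of a convex set. Section 3 applies it to $f^*$ and examines the sharpness of the result. Section 4 lists what remains open.

## 2 Density properties at the boundary of a convex set

In this section $u:\mathbb R^m\to\mathbb R$ is an arbitrary convex function. We denote the maximum norm by $|\cdot|$, the cube $[-\rho,\rho]^m$ by $B_\rho$, and Lebesgue measure by $\operatorname{vol}$ or $\operatorname{vol}_m$.

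### 2.1 Truncated Macbeath regions

For $y\in\mathbb R^m$ and $\eta>0$ put

$$D(y,\eta)=\{d\in\mathbb R^m\mid u(y+d)+u(y-d)-2u(y)\le\eta\}.$$

This is a closed, convex and symmetric neighborhood of the origin, and it grows with $\eta$. The set $y+D(y,\eta)$ is the projection of a Macbeath region ([12]) of the epigraph of $u$. For $0<c\le1/8$ and $\rho>0$ we truncate it to

$$Q_c(y,\eta,\rho)=y+\big(cD(y,\eta)\cap B_\rho\big).$$

For such a set $Q$ and $\Lambda\ge1$, let $Q^\Lambda=y+\Lambda(Q-y)$. The first lemma is a version of the overlap property of Macbeath regions from [7].

**Lemma 2.1**

a) *If $z\in y+\frac18D(y,\eta)$, then $\frac14D(y,\eta)\subseteq D(z,\eta)\subseteq4D(y,\eta)$.*

b) *If $Q=Q_c(y,\eta,\rho)$ meets $R=Q_c(y',\eta',\rho')$, where $\eta'\le\eta$ and $\rho'\le\rho$, then $R^\Lambda\subseteq Q^{33\Lambda}$.*

c) *Every finite family of sets $Q=Q_c(y,\eta,\rho)$ with common $c$ and $\rho$ has a disjoint subfamily $(Q_j)$ with $\operatorname{vol}\bigcup Q^\Lambda\le(33\Lambda)^m\sum_j\operatorname{vol}Q_j$.*

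**Proof.** a) Adding an affine function to $u$ does not change the sets $D$, so we may assume $u\ge u(y)=0$. Then $u\le\eta$ on $y+D(y,\eta)$. For $z-y$ and $d$ in $\frac12D(y,\eta)$ this gives $u(z+d)+u(z-d)-2u(z)\le2\eta$. The left-hand side is convex in $d$ and vanishes at $0$, so $d/2\in D(z,\eta)$. Thus the first inclusion holds even for $z\in y+\frac12D(y,\eta)$. For $z\in y+\frac18D(y,\eta)$ it implies $y\in z+\frac12D(z,\eta)$, and exchanging $y$ and $z$ gives the second one.

b) For $z\in Q\cap R$, part a) yields

$$D(y',\eta')\subseteq4D(z,\eta')\subseteq4D(z,\eta)\subseteq16D(y,\eta).$$

Hence $R-y'\subseteq16(Q-y)$ and $y'-y\in17(Q-y)$, so that $R^\Lambda\subseteq Q^{17+16\Lambda}$.

c) Go through the family by decreasing $\eta$, keep each set that misses all sets kept before, and apply b). •

### 2.2 A two-parameter covering estimate

We need to vary $\eta$ and $\rho$ independently. The resulting sets may be arbitrarily thin and have varying orientations, and neither of two intersecting sets has to lie in a fixed dilate of the other. The Vitali argument in Lemma 2.1c) therefore no longer suffices. We combine it with the selection and slicing method which Córdoba and Fefferman [6] devised for axis-parallel rectangles. Covering theorems for untruncated sections of convex functions, under a doubling hypothesis, are given in [4].

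Put $c_m=24^{-m}/8$, and call the sets $Q_{c_m}(y,\eta,\rho)$ the *boxes* of $u$.

**Proposition 2.2** *For $\alpha\in(0,1)$ and $\Lambda\ge1$ there is a constant $C=C(m,\alpha,\Lambda)$, independent of $u$, with the following property. If $U\subseteq\mathbb R^m$ is measurable and $\mathcal Q$ is a finite family of boxes with $\operatorname{vol}(U\cap Q)\ge\alpha\operatorname{vol}Q$ for all $Q\in\mathcal Q$, then*

$$\operatorname{vol}\bigcup_{Q\in\mathcal Q}Q^\Lambda\le C\operatorname{vol}U .$$

**Proof.** We use induction on $m$. For $m=0$, with the counting measure on a point, $C=1$ works. Let $m\ge1$, $c=c_m$ and $\gamma=2(\Lambda+1)\ge4$.

Say that $Q=Q_c(y,\eta,\rho)$ has type $i\in\{1,\dots,m\}$ if $cD(y,\eta)$ contains a vector $d$ with $d_i=|d|=4\gamma\rho$. Say that it has type $0$ if $cD(y,\eta)\subseteq B_{4\gamma\rho}$. Every box has a type, so we may assume that all members of $\mathcal Q$ have the same one.

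For type $0$, the set $\tilde Q=y+cD(y,\eta)$ satisfies $Q\subseteq\tilde Q\subseteq Q^{4\gamma}$. Hence $U$ fills at least the fraction $\alpha(4\gamma)^{-m}$ of it. All sets $\tilde Q$ have the form $Q_c(y,\eta,\bar\rho)$ with one large $\bar\rho$, and Lemma 2.1c) gives the assertion. From now on let the type be $i\ge1$.

*Step 1: selection.* Go through $\mathcal Q$ by decreasing $\rho$. Select a box if the boxes selected before cover at most the fraction $\alpha/2$ of it. Denote the selected boxes by $Q_j=Q_c(y^j,\eta_j,\rho_j)$. Each of them contains a part of $U$ of volume at least $\frac\alpha2\operatorname{vol}Q_j$ which misses its selected predecessors. Thus $U'=\bigcup_jQ_j^{33\gamma}$ satisfies

$$\operatorname{vol}U'\le(33\gamma)^m\,\frac2\alpha\operatorname{vol}U. \tag{2}$$

Let $\mathcal Q'$ consist of those $Q\in\mathcal Q$ with $Q^\Lambda\not\subseteq U'$, and fix $Q=Q_c(y,\eta,\rho)\in\mathcal Q'$. This box was not selected. Hence its intersection $W$ with the union of the previously selected boxes satisfies $\operatorname{vol}W>\frac\alpha2\operatorname{vol}Q$. Each previously selected $Q_j$ which meets $Q$ has $\rho_j\ge\rho$. It also has $\eta_j<\eta$, since otherwise Lemma 2.1b) would give $Q^\Lambda\subseteq U'$.

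*Step 2: disjoint tubes.* For $z\in W$ choose a previously selected box $Q_j\ni z$ and put $T_z=Q_c(z,\eta_j,\gamma\rho)$. By Lemma 2.1a),

$$\tfrac14D(y^j,\eta_j)\subseteq D(z,\eta_j)\subseteq4D(y^j,\eta_j),\qquad D(z,\eta_j)\subseteq D(z,\eta)\subseteq4D(y,\eta).$$

The upper inclusions give

$$T_z\subseteq Q_j^{\gamma+1}\subseteq U',\qquad T_z\subseteq y+\big(5cD(y,\eta)\cap B_{(\gamma+1)\rho}\big). \tag{3}$$

Since $Q_j$ has type $i$ and $\rho_j\ge\rho$, the lower inclusion shows that $T_z-z$ contains a vector with $i$-th coordinate $\gamma\rho$. Finitely many sets $T_z$ cover the compact set $W$. Lemma 2.1c) provides disjoint ones among them, say $T_1,\dots,T_N$, with

$$\sum_k\operatorname{vol}T_k\ge33^{-m}\,\frac\alpha2\operatorname{vol}Q .$$

*Step 3: slicing.* Let $X$ be a hyperplane orthogonal to the $i$-th axis which meets $Q^\Lambda$. The center of each $T_k$ has distance at most $(\Lambda+1)\rho=\gamma\rho/2$ from $X$. By symmetry and the Brunn-Minkowski inequality, the central section of $T_k$ is the largest one parallel to $X$. Its measure is therefore at least $\operatorname{vol}T_k/(2\gamma\rho)$. The set $T_k$ contains the double cone over this section with apices at distance $\gamma\rho$ from it. So $T_k\cap X$ contains a translate of the central section scaled by $1/2$. Summation yields

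$$\sum_k\operatorname{vol}_{m-1}(T_k\cap X)\ge\frac{\alpha}{66^m}\cdot\frac{\operatorname{vol}Q}{2\gamma\rho}. \tag{4}$$

Choose $d\in cD(y,\eta)$ with $d_i=|d|=4\gamma\rho$, and let $y'$ be the point where $y+\mathbb Rd$ meets $X$. Then $y'-y\in cD(y,\eta)\cap B_{\Lambda\rho}$. Put $R=Q_{24c}(y',\eta,2\gamma\rho)$. Lemma 2.1a) for $y$ and $y'$, together with (3), gives

$$T_k\subseteq R,\qquad Q^\Lambda\subseteq R^\Lambda,\qquad y'+\tfrac12d\in R,\qquad R-y'\subseteq24\gamma\,(Q-y).$$

The cone with base $R\cap X$ and apex $y'+d/2$ lies in $R$, so

$$\frac{2\gamma\rho}m\operatorname{vol}_{m-1}(R\cap X)\le\operatorname{vol}R\le(24\gamma)^m\operatorname{vol}Q. \tag{5}$$

As $24c=c_{m-1}$, the set $R\cap X$ is a box of the restriction $u|_X$. Its $\Lambda$-dilate contains $Q^\Lambda\cap X$. By (3), (4) and (5), the set $U'\cap X$ fills at least the fraction $\alpha'=\alpha/(m(66\cdot24\gamma)^m)$ of it.

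This applies to every $Q\in\mathcal Q'$ for which $Q^\Lambda$ meets $X$. The induction hypothesis thus gives

$$\operatorname{vol}_{m-1}\Big(X\cap\bigcup_{Q\in\mathcal Q'}Q^\Lambda\Big)\le C(m-1,\alpha',\Lambda)\operatorname{vol}_{m-1}(X\cap U')$$

for every hyperplane $X$ orthogonal to the $i$-th axis. Fubini's theorem and (2) finish the proof. •

**Corollary 2.3** *Let $A\subseteq\mathbb R^m$ be compact. Almost every $a\in A$ has the following property. For all $\alpha\in(0,1)$ and $\Lambda\ge1$ there is $\rho_0>0$ such that*

$$\operatorname{vol}(Q\setminus A)<\alpha\operatorname{vol}Q$$

*for every box $Q=Q_{c_m}(y,\eta,\rho)$ with $\rho\le\rho_0$ and $a\in Q^\Lambda$.*

**Proof.** Countably many pairs $(\alpha,\Lambda)$ suffice, so fix one. For $\delta>0$ put $U_\delta=(A+B_{(\Lambda+1)\delta})\setminus A$. If the property fails at $a\in A$, then $a\in\operatorname{int}Q^{2\Lambda}$ for a box $Q$ with $\operatorname{vol}(U_\delta\cap Q)\ge\alpha\operatorname{vol}Q$. Every compact subset of the union of these interiors is covered by finitely many of them. By Proposition 2.2 the union has volume at most $C(m,\alpha,2\Lambda)\operatorname{vol}U_\delta$. This tends to zero with $\delta$. •

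### 2.3 Collinear points above a compact set

Let $E=\{(y,h)\mid h\ge u(y)\}$ and $\hat y=(y,u(y))$. Corollary 2.3 will be used in the following form.

**Proposition 2.4** *Let $A\subseteq\mathbb R^m$ be compact. For almost every $a\in A$ and all $\theta,\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. For each $w=(y,h)\in\hat a+\theta(E-\hat a)$ with $|y-a|\le\delta$ there is $v=(d,d_0)\in\mathbb R^m\times\mathbb R$ such that*

$$|d|\le\varepsilon|y-a|,\qquad w\pm2v\in E,\qquad y-d,\ y+d,\ y+2d\in A .$$

**Proof.** Take $a$ as in Corollary 2.3. For $y=a$ choose $v=0$. Otherwise let $\eta>\eta_0:=2(h-u(y))\ge0$. Since $\theta(2-\theta)\le1$, both points $w\pm(1-\theta)(w-\hat a)$ lie in $E$. Hence $(1-\theta)(y-a)\in D(y,\eta)$. The box $Q=Q_{c_m}(y,\eta,\varepsilon|y-a|)$ therefore satisfies

$$a\in Q^\Lambda\quad\text{with}\quad\Lambda=\max\Big\{\frac1{c_m(1-\theta)},\frac1\varepsilon\Big\}.$$

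If $|y-a|$ is below a bound $\delta$ which does not depend on $\eta$, we obtain $\operatorname{vol}(Q\setminus A)<\frac13\,2^{-m}\operatorname{vol}Q$.

The set $\frac12(Q-y)$ has volume $2^{-m}\operatorname{vol}Q$. Within it, each of the three conditions $y+jd\in A$, $j\in\{-1,1,2\}$, fails on a set of volume at most $\operatorname{vol}(Q\setminus A)$. So some $d\in\frac12(Q-y)$ satisfies all three. It also satisfies $|d|\le\varepsilon|y-a|$ and $2d\in D(y,\eta)$.

Let $\eta\searrow\eta_0$ and pass to a cluster point $d$. The norm bound and the three conditions persist, and $u(y+2d)+u(y-2d)\le2h$. With $d_0=\frac14\big(u(y+2d)-u(y-2d)\big)$, this inequality says $w\pm2v\in E$. •

## 3 Differentiability properties of $f^*$

### 3.1 Known results

The following description of the subdifferential is standard (see, e.g., [1]).

**Lemma 3.1** *For $t\in\operatorname{dom}f^*$ and $x\in M^*(t)$ we have $\partial f^*(t)=\{\nabla_tL(t,x,\lambda)\mid\lambda\in KKT(t)\}$.*

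**Proof.** A vector $\xi$ lies in $\partial f^*(t)$ exactly if $(t,x)$ minimizes $(t',x')\mapsto f(t',x')-\langle\xi,t'\rangle$ over $\operatorname{gph}M$. By Assumption 1.2, this is equivalent to the Karush-Kuhn-Tucker conditions of that problem. These state that $\xi=\nabla_tL(t,x,\lambda)$ for some $\lambda\in KKT(t)$. •

The right-hand side of (1) is thus the closure of the convex function $(f^*)'(t,\cdot)$ ([14, Th. 23.2]). The two functions agree on $\operatorname{int}\mathcal C(t)$, but they may differ on the boundary of the cone. A formula for all directions is available through $\varepsilon$-subgradients ([14, Th. 23.6]), which are not determined by the derivatives of the data at $(t,x)$.

Interior directions are those which satisfy Gollan's condition ([8]; see [15, Rem. 3.15]). A formula for nonsmooth data, again for directions from a certain cone, was announced in [13]. For nonconvex problems, related results use the constant rank condition ([10]) or directional regularity conditions ([3]). We impose no regularity condition on the direction. The price is a null set of parameters.

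### 3.2 Expansions of convex functions at boundary points

In this subsection $\varphi$ is any proper, lower semi-continuous convex function on $\mathbb R^r$ such that $K=\operatorname{cl}\operatorname{dom}\varphi$ has interior points. We put $m=r-1$ and write $\|\cdot\|$ for the Euclidean norm.

Each point of $\operatorname{bd}K$ has an open neighborhood $V$ on which, in suitable orthonormal coordinates, $K$ coincides with the epigraph $E$ of a convex function $u:\mathbb R^m\to\mathbb R$. Countably many such *charts* cover $\operatorname{bd}K$. A subset of the graph of $u$ is $\mathcal H^m$-null exactly if its projection to $\mathbb R^m$ is Lebesgue null. In particular, $K$ has a unique outer unit normal $\nu$ at almost every boundary point.

We use Alexandrov's theorem: a finite convex function on $\mathbb R^m$ has a second order Taylor expansion at almost every point (see, e.g., [2]).

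**Proposition 3.2** *For almost every $t\in\operatorname{bd}K$ with $\partial\varphi(t)\ne\emptyset$ there are $\xi\in\partial\varphi(t)$ and a symmetric positive semi-definite matrix $H$ with $H\nu=0$ such that, for every $\theta\in(0,1)$,*

$$\varphi(w)=\varphi(t)+\langle\xi,w-t\rangle+\tfrac12\langle H(w-t),w-t\rangle+o\big(\|w-t\|^2+\langle\nu,t-w\rangle\big) \tag{6}$$

*as $w\to t$ in $K_\theta(t)$.*

**Proof.** *Step 1: choice of the points.* Fix a chart and $\kappa\in\mathbb N$. The boundary points with a subgradient of norm at most $\kappa$ form a closed set ([14, Th. 24.4]). It suffices to treat a non-empty compact part $\{\hat y\mid y\in A_0\}\subseteq V$ of this set.

The function $\varphi_\kappa(w)=\inf_z\{\varphi(z)+\kappa\|w-z\|\}$ is finite, convex and $\kappa$-Lipschitz, and it equals $\varphi$ at $\hat y$ for $y\in A_0$. Put $\psi(y)=\varphi_\kappa(\hat y)$. Since $\varphi_\kappa(y,h)+\kappa h$ is convex and non-decreasing in $h$, the function $\psi+\kappa u$ is convex. So $u$ and $\psi$ have second order Taylor expansions almost everywhere.

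Let $e$ be the last unit vector. For small $\eta>0$ all points $\hat y+\eta e$, $y\in A_0$, lie in $\operatorname{int}K=\operatorname{int}\operatorname{dom}\varphi$. The quotients

$$q_\eta(y)=\frac{\varphi(\hat y+\eta e)-\psi(y)}\eta$$

are therefore continuous on $A_0$. As $\eta\searrow0$ they decrease to a limit $q(y)\ge-\kappa$. By Egorov's theorem, $A_0$ is, up to a null set, a countable union of compact sets $A$ on which the convergence is uniform. On each of them $q$ is continuous.

Fix such a set $A$. Let $a\in A$ be a point at which Proposition 2.4 holds and $u$ and $\psi$ have second order expansions. We prove (6) at $t=\hat a$.

*Step 2: expansion above $A$.* Let $\pi$ be the second order Taylor polynomial of $\psi-q(a)u$ at $a$. For $w=(y,h)$ put

$$\Phi(w)=\pi(y)+q(a)h,\qquad\sigma(w)=h-u(a)-\langle\nabla u(a),y-a\rangle,\qquad\Delta(w)=|y-a|^2+\sigma(w).$$

The affine function $\sigma$ is a positive multiple of $\langle\nu,t-w\rangle$, and $0\le h-u(y)\le\sigma(w)$ holds on $E$. Within $E$ we have $w\to t$ exactly if $\Delta(w)\to0$. For $w\to t$ with $w\in E$ and $y\in A$, Step 1 gives

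$$\varphi(w)=\psi(y)+\big(q(a)+o(1)\big)\big(h-u(y)\big)=\Phi(w)+o(\Delta(w)). \tag{7}$$

*Step 3: transfer to $K_\theta(t)$.* Let $\varepsilon\in(0,1)$, and let $w=(y,h)\in K_\theta(t)$ be close to $t$. Then $w\in t+\theta(E-t)$. Take $v=(d,d_0)$ from Proposition 2.4, and put $w_j=w+jv$ for $j\in\{-1,1,2\}$.

Both points $w\pm jv$ lie in $E$, where $\sigma$ is non-negative. Hence $\sigma(w_j)\le2\sigma(w)$. Since also $|y+jd-a|\le3|y-a|$, we get $\Delta(w_j)\le9\Delta(w)$. The points $w_j$ lie above $A$, so (7) yields $\varphi(w_j)=\Phi(w_j)+o(\Delta(w))$. By convexity,

$$2\varphi(w_1)-\varphi(w_2)\ \le\ \varphi(w)\ \le\ \tfrac12\big(\varphi(w_{-1})+\varphi(w_1)\big).$$

If $\varphi$ is replaced by $\Phi$, the two outer expressions differ from $\Phi(w)$ by at most $C|d|^2\le C\varepsilon^2\Delta(w)$, where $C$ depends only on $\pi$. As $\varepsilon$ was arbitrary, $\varphi(w)=\Phi(w)+o(\Delta(w))$ holds for $w\to t$ in $K_\theta(t)$.

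*Step 4: the coefficients.* Put $\xi=\nabla\Phi(t)$ and $H=\Pi\,\nabla^2\Phi\,\Pi$, where $\Pi$ is the orthogonal projection onto $\nu^\perp$. Replacing $\nabla^2\Phi$ by $H$ changes the quadratic term by $O(\|w-t\|\langle\nu,t-w\rangle)$, so (6) follows.

For $z\in\operatorname{dom}\varphi$ and $0<\tau\le\theta$ we have $t+\tau(z-t)\in K_\theta(t)$. Thus (6) gives $\varphi(z)-\varphi(t)\ge\varphi'(t,z-t)=\langle\xi,z-t\rangle$, that is, $\xi\in\partial\varphi(t)$.

Finally, each $s\perp\nu$ has the form $(d,\langle\nabla u(a),d\rangle)$. With $y_\tau=a+\tau d/\theta$, the arc $w(\tau)=t+\theta(\hat y_\tau-t)$ lies in $K_\theta(t)$. By the expansion of $u$ it has the form

$$w(\tau)=t+\tau s+\tfrac12\tau^2\tilde s+o(\tau^2) \tag{8}$$

with some $\tilde s\in\mathbb R^r$. The subgradient inequality and (6) along this arc give $\langle Hs,s\rangle\ge0$. •

For points without subgradients we need one more fact. For convex bodies it is due to Larman [11]. We include a proof because our domain need not be closed.

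**Lemma 3.3** *Almost every $t\in\operatorname{dom}\varphi\cap\operatorname{bd}K$ lies in the relative interior of $F_t=\operatorname{dom}\varphi\cap(t+\nu^\perp)$.*

**Proof.** Let $N$ consist of the points $t\in\operatorname{dom}\varphi\cap\operatorname{bd}K$ with a unique normal and $t\notin\operatorname{ri}F_t$. The last condition means that some $z\in F_t$ satisfies $t-(z-t)/k\notin\operatorname{dom}\varphi$ for all $k\in\mathbb N$ ([14, Th. 6.4]). So $N$ is the projection of a Borel set and hence measurable. Suppose that it is not null. Then, in some chart, $N\cap V$ contains the graph of $u$ over a compact set $A$ of positive volume.

Choose $a\in A$ as in Proposition 2.4, put $t=\hat a$, and take $z\in V\cap\operatorname{ri}F_t$. For small $\tau>0$ apply that proposition with $\theta=1/2$ to $w=t+\tau(z-t)$. The hyperplane $t+\nu^\perp$ supports $E$ and contains $w$, and $w\pm2v\in E$. Hence $v\perp\nu$. It follows that $\|v\|\le C\varepsilon\tau$ with a fixed constant $C$, and that $w+v$ lies on the graph of $u$ over $A$. Therefore $w+v\in N\cap F_t$ and $F_{w+v}=F_t$.

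As $w$ and $w+v$ both lie in $F_t$, the vector $v$ is parallel to its affine hull. For small $\varepsilon$ we thus have $z+v/\tau\in\operatorname{ri}F_t$. Then $w+v=(1-\tau)t+\tau(z+v/\tau)\in\operatorname{ri}F_t$, contradicting $w+v\in N$. •

### 3.3 The multiplier formula in all tangent directions

We return to $f^*$ and state the main result.

**Theorem 3.4** *Let the data be convex and continuously differentiable, and let Assumptions 1.1 and 1.2 hold. Then there is a set $Z$ with $\mathcal H^{r-1}(Z)=0$ such that, for every $t\in\Gamma\setminus Z$, the cone $\mathcal T(t)$ is a half-space $\{s\mid\langle\nu,s\rangle\le0\}$ with $\|\nu\|=1$, and the following holds for every $x\in M^*(t)$.*

a) *If $KKT(t)\neq\emptyset$, there are $\lambda^*\in KKT(t)$ and a symmetric positive semi-definite matrix $H$ such that, for every $\theta\in(0,1)$,*

$$f^*(w)=f^*(t)+\langle\nabla_tL(t,x,\lambda^*),w-t\rangle+\tfrac12\langle H(w-t),w-t\rangle+o\big(\|w-t\|^2+\langle\nu,t-w\rangle\big) \tag{9}$$

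*as $w\to t$ in $K_\theta(t)$. The multiplier $\lambda^*$ attains the supremum in (1) for all $s\in\mathcal T(t)$, and (1) holds for all $s\in\mathcal C(t)$.*

b) *If $KKT(t)=\emptyset$, then (1) fails for every non-zero $s\in\mathcal C(t)\cap\operatorname{bd}\mathcal C(t)$.*

**Proof.** Let $Z$ consist of the boundary points without a unique normal and of the exceptional points of Proposition 3.2 and Lemma 3.3 for $\varphi=f^*$.

a) By Lemma 3.1 we have $\partial f^*(t)\ne\emptyset$, and the vector $\xi$ in (6) equals $\nabla_tL(t,x,\lambda^*)$ for some $\lambda^*\in KKT(t)$. This proves (9). For $s\in\mathcal C(t)$ and small $\tau>0$, the point $t+\tau s$ lies in $K_\theta(t)$. So (9) gives $(f^*)'(t,s)=\langle\xi,s\rangle$. Every $\xi'\in\partial f^*(t)$ therefore satisfies $\langle\xi',s\rangle\le\langle\xi,s\rangle$ on $\mathcal C(t)$, and by continuity on $\mathcal T(t)$. Lemma 3.1 now yields the remaining assertions.

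b) Such a direction $s$ is orthogonal to $\nu$. By Lemma 3.3, the convex function $\tau\mapsto f^*(t+\tau s)$ is finite on both sides of $0$. Hence $(f^*)'(t,s)$ is finite, whereas the right-hand side of (1) is $-\infty$. •

**Corollary 3.5** *Let $t\in\Gamma\setminus Z$ with $KKT(t)\ne\emptyset$, let $x\in M^*(t)$ and $\theta\in(0,1)$. Then every $s\in\mathcal T(t)$ satisfies*

$$\lim_{\substack{\tau\searrow0,\ s'\to s\\ t+\tau s'\in K_\theta(t)}}\frac{f^*(t+\tau s')-f^*(t)}\tau=\max_{\lambda\in KKT(t)}\langle\nabla_tL(t,x,\lambda),s\rangle .$$

*If $s\perp\nu$, then along every arc of the form (8) in $K_\theta(t)$ we have, with $\xi=\nabla_tL(t,x,\lambda^*)$,*

$$f^*(w(\tau))=f^*(t)+\tau\langle\xi,s\rangle+\tfrac12\tau^2\big(\langle\xi,\tilde s\rangle+\langle Hs,s\rangle\big)+o(\tau^2).$$

**Proof.** Insert the respective points into (9). •

Neither statement is vacuous. The tangent cone of $K_\theta(t)$ at $t$ is $\mathcal T(t)$, and Step 4 in the proof of Proposition 3.2 provides an arc for each $s\perp\nu$.

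**Example 3.6** *In Example 1.3 with $b=0$, the expansion (9) holds at all $t\in\Gamma$ with $\lambda^*=0$ and $H=\operatorname{diag}(0,2)$. The remainder equals $w_1^{3/2}$. Hence the term $\langle\nu,t-w\rangle$ cannot be omitted from (9).*

**Remark 3.7** Outside $Z$, Theorem 3.4 strengthens [15, Ths. 3.21, 3.22] as follows. For radial boundary directions, polyhedrality and the fiber condition give way to the linear feasibility test $KKT(t)\ne\emptyset$, which is also necessary for (1). Where the test succeeds, the formula extends to all tangent directions, uniformly in the direction, and gains a second order term. The theorems of [15], on the other hand, also apply on $Z$, which contains the edges and corners of the domain.

**Remark 3.8** The closest earlier result on almost all boundary points known to us is due to Caravenna and Daneri [5]. They disintegrate Lebesgue measure along the faces of a convex function, and show that the conditional measures are equivalent to the Hausdorff measures of the faces. Together with the theorems of Rademacher and Alexandrov on each face, this offers another route to the statements along straight segments in $\operatorname{bd}K$. It does not control $f^*$ away from the face through $t$, and for strictly convex $K$ that face is a single point.

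### 3.4 Sharpness

We now show that both the exceptional set and the restriction $\theta<1$ are needed. One construction serves both purposes.

Let $\zeta\in C^\infty(\mathbb R)$ be convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$, with $\zeta'\le1$ and compactly supported $\zeta''$. Let $\omega_k:\mathbb R\to[0,\infty)$, $k\ge1$, be smooth with bounded derivatives of all orders, and put $\omega=\inf_k\omega_k$. Choose $\varepsilon_k>0$ with

$$\sum_k\varepsilon_k\big(1+\|\omega_k'\|_\infty^2+\|\omega_k''\|_\infty\big)\le1. \tag{10}$$

For $n=1$ consider

$$f=-x,\qquad g_1=t_1^2-t_2+\sum_k\varepsilon_k\,\zeta\big(x-\omega_k(t_1)\big),\qquad g_2=x-t_3,\qquad g_3=-1-x. \tag{11}$$

By (10), $g_1$ is of class $C^2$. It is of class $C^\infty$ if the $\varepsilon_k$ decrease fast enough. The Hessian of $\zeta(x-\omega_k(t_1))$ is a positive semi-definite matrix plus the entry $-\zeta'\omega_k''$ in position $(t_1,t_1)$. By (10), the term $t_1^2$ compensates these entries, so $g_1$ is convex.

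The mapping $M$ is bounded-valued, and $(t_1,t_2,t_3,x)=(0,1,1,0)$ is a Slater point. The domain of $f^*$ is $\{t\mid t_2\ge t_1^2,\ t_3\ge-1\}$. At its points with $t_2=t_1^2$ we have

$$M(t)=\big[-1,\min\{t_3,\omega(t_1)\}\big],\qquad f^*(t)=-\min\{t_3,\omega(t_1)\}. \tag{12}$$

If moreover $t_3=\omega(t_1)$, then $\nabla_xg_1$ vanishes at the solution, and

$$KKT(t)=\{(\lambda_1,1,0)\mid\lambda_1\ge0\}. \tag{13}$$

**Proposition 3.9** *Let $r\ge3$. Let $\Psi:(0,\infty)\to(0,\infty)$ be non-decreasing, with $\Psi(\rho)\to0$ and $\Psi(\rho)/\rho^{r-1}\to\infty$ for $\rho\searrow0$. There are $C^\infty$ data satisfying our assumptions, and a set $S\subseteq\Gamma$ of positive $\Psi$-Hausdorff measure, such that at each $t\in S$ multipliers exist and (1) fails in some radial direction.*

**Proof.** Every continuous $\omega:\mathbb R\to[0,1]$ with compact support arises in the above construction, since mollification provides $\omega_k$ with $\omega\le\omega_k\le\omega+1/k$. Put $S=\{t\mid t_2=t_1^2,\ t_3=\omega(t_1)\}$, and let $s$ be the third unit vector. On $S$, (12) gives $(f^*)'(t,s)=0$, while by (13) the right-hand side of (1) is $-1$. It remains to choose $\omega$.

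Take integers $n_1<n_2<\dots$ so sparse that the number $k(N)$ of indices with $n_k\le N$ satisfies $2^{k(N)-N(r-1)}\le\Psi(2^{-N})$ for large $N$. For $y\in[0,1)$ with binary digits $y_1,y_2,\dots$ put $\omega_0(y)=\sum_ky_{n_k}2^{-k}$. By Lusin's theorem, we may choose $\omega$ equal to $\omega_0$ on a set $Y$ of positive measure.

Let $\mu$ be the image of Lebesgue measure on $Y\times[0,1]^{r-3}$ under $(y,y')\mapsto(y,y^2,\omega(y),y')\in S$. Up to a null set, membership in a given dyadic cube of side $2^{-N}$ prescribes the digits $y_1,\dots,y_N$ and $y_{n_1},\dots,y_{n_N}$. These are $2N-k(N)$ different digits. For large $N$ the cube thus has $\mu$-measure at most $2^{k(N)-2N}2^{-N(r-3)}\le\Psi(2^{-N})$. The mass distribution principle gives the assertion. •

In particular, the exceptional set can have Hausdorff dimension $r-1$.

**Proposition 3.10** *Let $r\ge2$, and let $\vartheta:[0,\infty)\to(0,1]$ satisfy $\vartheta(\rho)\to1$ for $\rho\searrow0$. There are $C^2$ data satisfying our assumptions, and a subset of $\Gamma$ of positive $\mathcal H^{r-1}$-measure, at whose points $t$ multipliers exist and $f^*$ is discontinuous relative to*

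$$\{t+\vartheta(\|z-t\|)(z-t)\mid z\in K\}.$$

*For $\vartheta\equiv1$ the data can be chosen of class $C^\infty$.*

**Proof.** It suffices to treat $r=2$, as further parameters can be added without effect. Use (11) with $t_3$ replaced by the constant $1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-\frac12,\frac12]$ and zero outside $(-1,1)$. For integers $N_k\ge k$ put

$$l_k=\frac{4^{-k}}{N_k},\qquad\omega_k(y)=1-\sum_{j\in\mathbb Z}\chi\Big(\frac{y-j/N_k}{l_k}\Big),\qquad\varepsilon_k=\beta\,2^{-k}l_k^2 .$$

Condition (10) holds for some $\beta>0$ which depends only on $\chi$. Choose $N_k$ so large that

$$1-\vartheta\le\min\big\{\tfrac12\,4^{-k},\ \beta\,32^{-k}\zeta(\tfrac12)\big\}\quad\text{on }(0,3/N_k].$$

The points $a\in[0,1]$ with $\operatorname{dist}(a,\mathbb Z/N_k)\ge l_k$ for all $k$ form a set of measure at least $1-2\sum_k4^{-k}=\frac13$. For such $a$ and $t=(a,a^2)$ we have $\omega(a)=1$. So $f^*(t)=-1$ and $KKT(t)\neq\emptyset$ by (12) and (13).

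Let $b_k$ be a point of $\mathbb Z/N_k$ nearest to $a$. Put $z^k=(b_k,b_k^2)$, $\vartheta_k=\vartheta(\|z^k-t\|)$ and $w^k=t+\vartheta_k(z^k-t)$. Then $0<\|z^k-t\|\le3/N_k$, and therefore

$$|w_1^k-b_k|\le\tfrac12l_k,\qquad w_2^k-(w_1^k)^2=\vartheta_k(1-\vartheta_k)(b_k-a)^2\le\varepsilon_k\zeta(\tfrac12).$$

The first estimate gives $\omega_k(w_1^k)=0$. The second one then gives $M(w^k)\subseteq[-1,\frac12]$. Hence $f^*(w^k)\ge-\frac12$, although $w^k\to t$.

For $\vartheta\equiv1$ we have $w_2^k=(w_1^k)^2$. The argument then survives any decrease of the $\varepsilon_k$, so $g_1$ can be made smooth. •

**Remark 3.11** In this example $1\in M(t)$, while $M(w^k)\subseteq[-1,\frac12]$. Thus a mapping $M$ described by convex $C^\infty$ functions with a Slater point can fail to be inner semi-continuous relative to its domain, even on a boundary set of positive measure. This answers the last question in [15, Sec. 4].

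## 4 Final remarks

The functional description of $M$ entered Theorem 3.4 only through Lemma 3.1. With subgradients in place of multipliers, the theorem therefore also holds for nonsmooth or semi-infinite completely convex problems, provided that $f^*$ is proper and lower semi-continuous and its domain has interior points.

Two questions remain open. Our proof does not decide whether a given parameter with a unique normal is exceptional, so computable pointwise criteria for (1) are still of interest. Moreover, the matrix $H$ is obtained from Alexandrov's theorem, and we have not expressed it through the data.
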